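\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,booktabs,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\round}{round}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{The Price of Marginality for Indivisible Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely efficient integer payoffs can follow the Shapley value if, as in Young's characterization, the payoff of a player may depend only on its own marginal contributions.
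For $n$-player games with integer coalition values, we show that the smallest worst-case error is exactly $\frac12\big(n-\sum_{r=1}^{n-1}1/\lcm(1,\dots,r)\big)$ when $n$ is even, and we determine it to within $0.4$ when $n$ is odd.
We then require the payoffs to lie in the core as well.
On positive integer games the optimal error remains linear in $n$.
On convex integer games it is finite, but at least exponential: it lies between $\Omega((5/4)^n/n)$ and $n!$.
\end{abstract}

\section{Introduction}

We study the division of identical indivisible objects, such as seats or transplants, among the players of a coalitional game.
Czarnecki, Korniak, Skibski and Skowron~\cite{CKSS} introduced this model together with the \emph{indivisible Shapley value}.
In a convex game with integer coalition values, their method rounds the Shapley value of each player up or down, and the result lies in the core.

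They also observe that two of Shapley's axioms, Symmetry and Additivity, have to be given up.
The other classic justification of the Shapley value, due to Young~\cite{Young}, does not use Additivity.
It rests on \emph{Marginality}: what a player receives should be determined by what it contributes.
Does this principle survive when payoffs are indivisible?

To see what is at stake, suppose that hospitals $A$, $B$ and $C$ can perform one transplant, provided that all three cooperate.
Each deserves a third of it, and the tie is broken in favor of $A$.
Now $B$ and $C$ find a second transplant that they can perform on their own.
The Shapley values become $(1/3,5/6,5/6)$, and the indivisible Shapley value becomes $(0,1,1)$.
Hospital $A$ contributes exactly what it did before, yet it loses its transplant because of a deal in which it has no part.

One can avoid this by letting the players join in a fixed order and paying each its marginal contribution.
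These payoffs are integers, and in a convex game they lie in the core, but they can be arbitrarily far from the Shapley value.
Our goal is to find the smallest worst-case distance from the Shapley value, or \emph{error}, that is compatible with Marginality.

We show that the optimal error is about $n/2$ for $n$ players, however many objects there are.
For even $n$ we find its exact value, which is $n/2-0.8938\ldots+o(1)$.
Our bounds also show that Marginality can be combined with rounding every Shapley value up or down precisely when $n\le3$.

The answer is very different if the payoffs must also be stable.
On convex integer games, the core alone costs less than one object per player, and Marginality alone costs about $n/2$.
We prove that together they cost exponentially many.
For every method with both properties there is a game in which some coalition gains nothing from cooperating with the other players, although the Shapley value grants it a gain of $\Omega((5/4)^n)$ objects.
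We complement this with a method whose error is below $n!$.
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Integer games & Requirements & Optimal error & Source\\
\midrule
convex & core & below $1$ & \cite{CKSS}\\
all, convex, or positive & Marginality & $n/2+O(1)$, exact for even $n$ & Theorem~\ref{thm:exact}\\
positive & Marginality, core & $\Theta(n)$ & Proposition~\ref{prop:positive}\\
convex & Marginality, core & between $\Omega((5/4)^n/n)$ and $n!$ & Theorems~\ref{thm:exp} and~\ref{thm:factorial}\\
\bottomrule
\end{tabular}
\caption{Worst-case distance between efficient integer payoffs and the Shapley value.}
\label{tab}
\end{table}

\textbf{Related Work}
Young~\cite{Young} proved that Efficiency, Symmetry and Marginality characterize the Shapley value, and Pint\'er~\cite{Pinter} verified this on several subclasses, including convex games.
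Values that satisfy Marginality without Symmetry include the random-order values of Weber~\cite{Weber} and were studied by Khmelnitskaya~\cite{Khm}.
Basteck and Huettner~\cite{BH} relate a weakening of Marginality to immunity against manipulation by coalitions.
In all these works payoffs are real, so the Shapley value itself is available.
For integer payoffs the closest work is~\cite{CKSS}, which does not consider Marginality, and we know of no earlier bounds for our question.
The conflict we find resembles the one between quota and population monotonicity in apportionment~\cite{BY}.

Our proofs borrow several ideas.
Bounding the width of a distribution by counting zeros of its Fourier transform is familiar from the Strang--Fix conditions in approximation theory~\cite{SF,Siegel}.
We obtain the zeros by an orthogonality argument of the kind used to bound the degree of parity~\cite{ABFR}.
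The matching upper bound uses the classical round-robin schedule to obtain a nested sequence of graphs that are maximally connected in the sense of Harary~\cite{Harary}.
Lemma~\ref{lem:pairs} is a variant of the Hoeffding decomposition~\cite{Hoeffding}.
To stay within convex games it raises dividends, following Young's treatment of superadditive games.

\section{Preliminaries}

Fix a set of players $N=\{1,\dots,n\}$ with $n\ge2$.
A \emph{game} is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$.
For $x\in\mathbb{R}^N$ we write $x(S)=\sum_{i\in S}x_i$.
The \emph{marginal contribution} of $i$ to $S\subseteq N\setminus\{i\}$ is $v(S\cup\{i\})-v(S)$.
The \emph{marginal vector} of a permutation of $N$ pays each player its marginal contribution to the set of its predecessors.
The \emph{Shapley value} $SV(v)$ is the average of all marginal vectors~\cite{Shapley53}.

For nonempty $S$, the \emph{unanimity game} $u_S$ equals $1$ on the supersets of $S$ and $0$ elsewhere.
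Every game has a unique expansion $v=\sum_S\Delta_v(S)u_S$, whose coefficients are the \emph{Harsanyi dividends}.
They are integers if the values of $v$ are.
We have
\begin{equation}\label{eq:dividends}
SV_i(v)=\sum_{S\ni i}\frac{\Delta_v(S)}{|S|}
\qquad\text{and}\qquad
v(S\cup\{i\})-v(S)=\sum_{R\subseteq S}\Delta_v(R\cup\{i\})\quad(i\notin S).
\end{equation}

The \emph{core} of $v$ consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$.
A game is \emph{convex} if the marginal contributions of each player are nondecreasing with respect to inclusion.
It is \emph{positive} if no dividend is negative.
Positive games are convex, and so are sums of convex games.
All marginal vectors of a convex game, and hence all their averages, lie in its core~\cite{Shapley71}.

\section{Marginality in Indivisible Games}\label{sec:model}

By an \emph{integer game} we mean an integer indivisible game in the sense of~\cite{CKSS}: all values $v(S)$ are integers and $v(N)\ge0$.
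An \emph{indivisible value} on a class of games assigns a vector $\varphi(v)\in\mathbb{Z}^N$ to each game in the class.
Its \emph{error} is the supremum of $|\varphi_i(v)-SV_i(v)|$ over these games and all players.
We use the following axioms, in which $v$ and $w$ range over the class.

\begin{description}[itemsep=1pt]
\item[Efficiency:] $\sum_{i\in N}\varphi_i(v)=v(N)$.
\item[Null-player:] $\varphi_i(v)=0$ if all marginal contributions of $i$ in $v$ are zero.
\item[Marginality:] $\varphi_i(v)=\varphi_i(w)$ if the marginal contribution of $i$ to each coalition is the same in $v$ and $w$.
\item[Quota:] $\lfloor SV_i(v)\rfloor\le\varphi_i(v)\le\lceil SV_i(v)\rceil$, or equivalently $|\varphi_i(v)-SV_i(v)|<1$.
\end{description}

We call an indivisible value \emph{marginalist} if it satisfies Efficiency and Marginality.
A function of a game is \emph{$X$-local} if it depends only on the dividends of the supersets of $X$.
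By~\eqref{eq:dividends} and M\"obius inversion, Marginality says exactly that each $\varphi_i$ is $\{i\}$-local.

Two observations explain our choice of setting.
First, the model of~\cite{CKSS} also allows fractional values for coalitions other than $N$.
In that case marginalist values need not exist.

\begin{example}
Take $n=3$ and the additive games with weights $(\frac12,\frac12,0)$, $(\frac12,0,\frac12)$, $(0,\frac12,\frac12)$ and $(0,0,0)$.
By Marginality, player $i$ gets some integer $a_i$ when its weight is $\frac12$ and some integer $b_i$ when it is $0$.
The last game gives $\sum_i b_i=0$.
Adding the other three gives $2\sum_i a_i=3$, which is impossible.
\hfill$\lrcorner$
\end{example}

Second, Young's theorem is often stated with \emph{Strong Monotonicity}: $\varphi_i(v)\ge\varphi_i(w)$ whenever each marginal contribution of $i$ is at least as large in $v$ as in $w$.
This implies Marginality, and it is too demanding for indivisible payoffs.

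\begin{proposition}\label{prop:strong}
For $n\ge3$, every indivisible value on positive integer games that satisfies Efficiency and Strong Monotonicity has infinite error.
\end{proposition}

All omitted proofs are in the appendix.

\section{Marginalist Values for Integer Games}\label{sec:integer}

In this section we determine the price of Marginality alone.
Let $L_r=\lcm(1,\dots,r)$ and
\[
\rho_n=\sum_{r=2}^n\Big(1-\frac1{L_r}\Big),
\qquad
d_n=\frac12\Big(\rho_n+\frac1{L_n}\Big)=\frac12\Big(n-\sum_{r=1}^{n-1}\frac1{L_r}\Big).
\]

\subsection{A Lower Bound for Every Player}

Fix a player $i$, and suppose that it shares either zero or one object with each other player $j$.
Adding the object shared with $j$ changes $\varphi_j-SV_j$ by at least $1/2$ in absolute value.
By Marginality, this change does not depend on the remaining objects, and only $i$ can absorb it.
The $n-1$ changes therefore add up, and $\varphi_i-SV_i$ varies by at least $(n-1)/2$.

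Objects with more owners nearly double this bound.
Their effects are no longer additive, since co-owners can coordinate their rounding.
We handle this by drawing a random game and showing that the characteristic function of $\varphi_i-SV_i$ has many zeros of high order.

\begin{lemma}\label{lem:range}
For every marginalist value $\varphi$ on positive integer games and every player $i$, there are two such games on which the values of $\varphi_i-SV_i$ differ by at least $\rho_n$.
\end{lemma}

\subsection{Rounding Transfers between Players}

For the upper bound, we round payments between pairs of players.
For every nonempty coalition $S$, choose a rooted tree with vertex set $S$.
Give the dividend $\Delta_v(S)$ to the root.
Then let each parent pay each child the fraction $a/|S|$ of this dividend, where $a$ is the size of the child's subtree.
This divides the dividend equally.
Summing over all $S$, we get
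\begin{equation}\label{eq:transfers}
SV_i(v)=z_i(v)+\sum_{j\ne i}t_{ij}(v).
\end{equation}
Here $z_i$ is the sum of the dividends of the coalitions rooted at $i$, which is an $\{i\}$-local integer.
The net payment $t_{ij}=-t_{ji}$ from $j$ to $i$ is $\{i,j\}$-local, so both players can round it in the same way.
Let $\round(\cdot)$ denote the nearest integer.

\begin{lemma}\label{lem:round}
For every pair of players, let $M_{ij}=M_{ji}$ be a positive even integer such that $t_{ij}$ is a multiple of $1/M_{ij}$ in all integer games.
Let $c_{ij}=-c_{ji}\in(-\frac12,\frac12)$ be an odd multiple of $1/(2M_{ij})$.
Then $\varphi_i=z_i+\sum_{j\ne i}\round(t_{ij}+c_{ij})$ defines a marginalist value on integer games that satisfies Null-player, and
\[
|\varphi_i-SV_i|\le\Big|\sum_{j\ne i}c_{ij}\Big|+\frac12\sum_{j\ne i}\Big(1-\frac1{M_{ij}}\Big).
\]
\end{lemma}

Any choice of trees allows $M_{ij}=L_n$.
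To match Lemma~\ref{lem:range}, we want the denominators at every player to be $L_2,L_3,\dots,L_n$.
The trees of large coalitions must then be confined to few pairs.

For even $n$ this can be done with a round-robin schedule.
Identify $N$ with $\mathbb{Z}_{n-1}\cup\{\infty\}$, and partition the pairs of players into the perfect matchings
\[
F_h=\big\{\{x,y\}:x,y\in\mathbb{Z}_{n-1},\ x\ne y,\ x+y=h\big\}\cup\big\{\{x,\infty\}:2x=h\big\},\qquad h=0,\dots,n-2.
\]

\begin{lemma}\label{lem:connected}
Let $n$ be even and $2\le k\le n-1$.
Every set of at least $n-k+1$ players induces a connected subgraph of $F_0\cup\dots\cup F_{k-1}$.
\end{lemma}

This lets us use the denominator $L_{n-h}$ on $F_h$.
A suitable choice of the offsets $c_{ij}$ then gives our first main result.

\begin{theorem}\label{thm:exact}
For every $n\ge2$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item every marginalist value on positive integer games has error at least $d_n$ if $n$ is even, and at least $\rho_n/2$ if $n$ is odd;
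\item some marginalist value on all integer games satisfies Null-player and has error at most $d_n$ if $n$ is even, and less than $(n-1)/2$ if $n$ is odd.
\end{enumerate}
\end{theorem}

Thus, for $n=2,4,6$ the optimal errors are $1/2$, $7/6$ and $127/60$.
Since $\sum_{r\ge1}1/L_r=1.7877\ldots$, the bounds for odd $n$ differ by less than $0.4$.
The upper bound is below $1$ for $n\le3$, while $\rho_n/2\ge9/8$ for $n\ge4$.
This gives the following.

\begin{corollary}
A marginalist value on integer games that satisfies Quota exists if and only if $n\le3$.
\end{corollary}

\section{Marginalist Values in the Core}\label{sec:core}

We now add the requirement that $\varphi(v)$ always lies in the core of $v$.
We call such values \emph{stable}.

\subsection{Positive Games}

Positive integer games describe objects with designated sets of owners.
Here stability does not change the order of the error: it suffices to use stars as the trees in~\eqref{eq:transfers} and to round the payments down.

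\begin{proposition}\label{prop:positive}
There is a stable marginalist value on positive integer games with error less than $n-1$.
\end{proposition}

By Theorem~\ref{thm:exact}(a), the optimal error in this setting is $\Theta(n)$.

\subsection{An Exponential Lower Bound for Convex Games}

Fix a stable marginalist value $\varphi$ on convex integer games.
We first show that its deviation from the Shapley value can be written in terms of pairwise payments, as in Section~\ref{sec:integer}.

\begin{lemma}\label{lem:pairs}
On every finite set of convex integer games there are $\{i,j\}$-local real functions $s_{ij}=-s_{ji}$ such that $\varphi_i-SV_i=\sum_{j\ne i}s_{ij}$ for all $i$.
\end{lemma}

Our hard games are sums of games of the following kind.
Fix an integer $m$ with $1\le m\le n/2$, and let $\varepsilon=1/\binom{2m}{m}$.

\begin{example}\label{ex:fee}
\emph{(Fee game)}
Let $A$ and $B$ be disjoint sets of $m$ players.
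Each member of $A$ produces one object.
A coalition that produces anything pays a fee of one object, unless it contains all of $B$:
\[
g_{A,B}(S)=\begin{cases}|S\cap A|-1&\text{if }S\cap A\ne\emptyset\text{ and }B\not\subseteq S,\\ |S\cap A|&\text{otherwise.}\end{cases}
\]
A player $i\in A$ contributes $1$ to $S$ if $S$ meets $A$ or contains $B$.
A player $j\in B$ contributes $1$ if $S$ meets $A$ and contains $B\setminus\{j\}$.
All other marginal contributions are $0$, so the game is convex.
A marginal vector gives $A$ exactly $g_{A,B}(A)=m-1$ objects, unless all of $B$ precedes all of $A$, in which case it gives $m$.
Hence the Shapley value gives $A$ a total of $g_{A,B}(A)+\varepsilon$.
\hfill$\lrcorner$
\end{example}

A \emph{team} is a set of $2m$ players.
A coalition $T$ \emph{halves} a team $U$ if $|T\cap U|=m$.
For a family $\cG$ of teams that are all halved by $T$, define
\[
v_{\cG,T}=\sum_{U\in\cG}g_{U\cap T,\,U\setminus T}
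\qquad\text{and}\qquad
\lambda(\cG,T)=\sum_{i\in T}\varphi_i(v_{\cG,T})-v_{\cG,T}(T).
\]
We call $\lambda(\cG,T)$ the \emph{gain} of $T$.
By stability, it is a nonnegative integer, and $\lambda(\emptyset,T)=0$.
Under the Shapley value the gain of $T$ would be $\varepsilon|\cG|$.

The next lemma gives a signed sum of gains in which all pairwise payments cancel.
We write $\cG_X=\{U\in\cG:X\subseteq U\}$.

\begin{lemma}\label{lem:identity}
Let $\cG$ be a nonempty family of teams halved by $T_0$, and let $W=\bigcap_{U\in\cG}U$.
Let $\cT(\cG)$ be the set of coalitions of size $|T_0|$ that agree with $T_0$ outside $W$.
Then
\[
\sum_{T\in\cT(\cG)}\ \sum_{X\subseteq N\setminus W}(-1)^{|X|}\lambda(\cG_X,T)=\begin{cases}1&\text{if }|\cG|=1,\\0&\text{if }|\cG|\ge2.\end{cases}
\]
\end{lemma}

For a single team, the lemma says that the gains of its $\binom{2m}{m}$ halves sum to $1$, as they do under the Shapley value.
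This is an averaged form of Young's theorem.
Since gains are nonnegative integers, one \emph{lucky} half gains an object and the others gain nothing.

Now draw $T_0$ at random, and collect the teams whose lucky half is exactly the part outside $T_0$.
In each of the corresponding fee games, $T_0$ gains nothing.
The second case of the lemma, together with the nonnegativity of gains, extends this to their sum.
The expected number of these teams is $4^{-m}\binom{n}{2m}$, which for $m\approx n/10$ is exponentially larger than $1/\varepsilon$.

\begin{theorem}\label{thm:exp}
There is a constant $c>0$ with the following property.
For every $n\ge2$ and every stable marginalist value $\varphi$ on convex integer games, there are a convex integer game $v$ and a coalition $T$ such that
\[
\sum_{i\in T}\varphi_i(v)=v(T)
\qquad\text{and}\qquad
\sum_{i\in T}SV_i(v)\ge v(T)+c\,(5/4)^n.
\]
In particular, the error of $\varphi$ is at least $c\,(5/4)^n/n$.
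\end{theorem}

\subsection{Bounded Error for Convex Games}

It remains to show that the error can be bounded independently of the number of objects.
Let $x^k$ be the average marginal vector over the permutations that begin with $1,\dots,k$, in this order.
Then $x^0=SV(v)$, the vector $x^{n-1}$ is integral, and every $x^k$ lies in the core.
In the step from $x^{k-1}$ to $x^k$, player $k$ makes a nonnegative payment to each later player.

Algorithm~\ref{alg} follows these steps, but reduces every large payment by an integer.
This keeps the final vector integral and bounds its distance from $x^0$.
The caps decrease so quickly that one reduced payment covers all payments of the later steps.

\begin{algorithm}[h]
\caption{Stable Marginalist Value}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A convex integer game $v$
\ENSURE A payoff vector $\varphi\in\mathbb{Z}^N$
\STATE $\varphi\leftarrow SV(v)$
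\FOR{$k=1,\dots,n-1$}
\FOR{$j=k+1,\dots,n$}
\STATE $p_{kj}\leftarrow x^k_j-x^{k-1}_j$
\STATE $q_{kj}\leftarrow$ the largest of $p_{kj},\,p_{kj}-1,\,p_{kj}-2,\dots$ that is smaller than $(n-k)!$
\STATE $\varphi_k\leftarrow\varphi_k-q_{kj}$;\quad$\varphi_j\leftarrow\varphi_j+q_{kj}$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\varphi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:factorial}
Algorithm~\ref{alg} defines a stable marginalist value on convex integer games with error less than $n!$.
\end{theorem}

\section{Conclusions}

We measured what Young's Marginality costs when payoffs are indivisible.
In integer games the worst-case cost is about $n/2$ objects for a player, and we found it exactly for even $n$.
Requiring the core as well keeps the cost linear in positive games and makes it at least exponential in convex games.

Two gaps remain.
We do not know the exact optimum for general odd $n$, where the round-robin construction is unavailable.
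For stable values on convex games, our bounds place the logarithm of the optimal error between $\Omega(n)$ and $O(n\log n)$, and we do not know its true order.

\appendix
\section*{Appendix}

\section{Supplementary Materials for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
For nonnegative integers $a,b,c,d$, let $f(a,b,c,d)$ be the payoff of player $1$ in the game $au_{\{1\}}+bu_{\{1,2\}}+cu_{\{1,3\}}+du_{\{1,2,3\}}$.
By Marginality, the payoff of player $2$ depends only on $(b,d)$, that of player $3$ only on $(c,d)$, and those of players $4,\dots,n$ are constant.
Efficiency then gives $f=a+g(b,d)+h(c,d)$ for some integer functions $g$ and $h$.
Put
\[
p(b)=g(b+1,0)-g(b,0),\quad q(c)=h(c+1,0)-h(c,0),\quad r(b,c)=f(0,b,c,1)-f(0,b,c,0).
\]
The marginal contributions of player $1$ are $a$, $a+b$, $a+c$ and $a+b+c+d$.
Strong Monotonicity yields
\begin{gather*}
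f(0,b,c,0)\le f(0,b,c,1)\le\min\{f(0,b+1,c,0),\,f(0,b,c+1,0)\},\\
f(0,b+1,c+1,0)\le f(1,b,c,1).
\end{gather*}
That is, $\max\{0,p(b)+q(c)-1\}\le r(b,c)\le\min\{p(b),q(c)\}$.
For integers this forces $p(b),q(c)\in\{0,1\}$ and $r(b,c)=p(b)q(c)$.

On the other hand, $r$ is a function of $b$ plus a function of $c$.
So $(p(b)-p(b'))(q(c)-q(c'))=0$ for all $b,b',c,c'$, and one of $p,q$ is constant, say $p$.
In the game $bu_{\{1,2\}}$, player $1$ then gets $f(0,0,0,0)+pb$ with $p\in\{0,1\}$, while its Shapley value is $b/2$.
The difference is unbounded.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:integer}}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Write $L=L_n$ and $\omega(t)=\exp(2\pi\sqrt{-1}\,t)$.
Draw a positive integer game $v$ at random as follows.
The dividends of the coalitions $S\ni i$ are independent, with $\Delta_v(S)$ uniform on $\{0,\dots,|S|-1\}$.
All other dividends are zero.

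Let $Z=\varphi_i(v)-SV_i(v)$, and let $a$ and $b$ be its smallest and largest values.
By~\eqref{eq:dividends}, $LZ$ is an integer.
Hence $P(y)=\mathbb{E}[y^{L(Z-a)}]$ is a nonzero polynomial of degree $L(b-a)$, and
\[
\Phi(t):=\mathbb{E}[\omega(tZ)]=\omega(ta)\,P(\omega(t/L)).
\]

Fix $k\in\{1,\dots,L-1\}$, and let $r(k)$ be the smallest positive integer that does not divide $k$.
Since $L\nmid k$, we have $2\le r(k)\le n$.
We claim that $\Phi$ has a zero of order at least $n-r(k)+1$ at $k$.

Let $0\le d\le n-r(k)$.
As $\varphi_i(v)$ is an integer, the $d$-th derivative of $\Phi$ at $k$ is a constant multiple of
\[
\mathbb{E}\Big[Z^d\prod_{S\ni i}\omega\big(-k\Delta_v(S)/|S|\big)\Big].
\]
By Efficiency, $Z=\sum_{j\ne i}f_j$, where $f_j=SV_j-\varphi_j$ is $\{j\}$-local.
Expand $Z^d$ into products $f_{j_1}\cdots f_{j_d}$, and fix one of them.
At least $n-1-d\ge r(k)-1$ players lie outside $\{i,j_1,\dots,j_d\}$.
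So some coalition $S\ni i$ of size $r(k)$ avoids $j_1,\dots,j_d$, and the product does not depend on $\Delta_v(S)$.
The factor $\omega(-k\Delta_v(S)/|S|)$ is therefore independent of all the other factors.
Its mean is zero, because $|S|\nmid k$.
Thus every term of the expansion vanishes, which proves the claim.

The map $t\mapsto\omega(t/L)$ has nonzero derivative, so $P$ has a root of multiplicity at least $n-r(k)+1$ at $\omega(k/L)$.
These points are distinct for distinct $k$.
Moreover, $r(k)\le r$ if and only if $L_r\nmid k$.
Counting roots, we obtain
\[
L(b-a)\ge\sum_{k=1}^{L-1}\big(n-r(k)+1\big)
=\sum_{r=2}^n\big|\{1\le k<L:L_r\nmid k\}\big|
=\sum_{r=2}^n\Big(L-\frac{L}{L_r}\Big)=L\rho_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The number $t_{ij}+c_{ij}$ is an odd multiple of $1/(2M_{ij})$.
Half-integers are even multiples of it, since $M_{ij}$ is even.
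Hence the nearest integer is unique and lies within $\frac12(1-1/M_{ij})$ of $t_{ij}+c_{ij}$.
Together with~\eqref{eq:transfers}, this gives the stated bound.

Uniqueness also implies $\round(t_{ji}+c_{ji})=-\round(t_{ij}+c_{ij})$, so $\sum_i\varphi_i=\sum_iz_i=v(N)$.
Every term in $\varphi_i$ is $\{i\}$-local, which gives Marginality.
If $i$ is a null-player, then $z_i$ and all $t_{ij}$ vanish, and $\varphi_i=0$ because $|c_{ij}|<\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:connected}]
Let $q=n-1$ and $J=\{0,\dots,k-1\}\subseteq\mathbb{Z}_q$.
Distinct $x,y\in\mathbb{Z}_q$ are adjacent when $x+y\in J$.
The vertex $\infty$ is adjacent to the $k$ residues $x$ with $2x\in J$.
An \emph{arc} is a set of consecutive residues.

Suppose that a set $S$ with $|S|\ge n-k+1$ splits into nonempty parts $A$ and $B$ with no edge between them, where $\infty\notin B$.
Put $C=\{h-x:h\in J,\ x\in B\}$.
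Then $A$ is disjoint from $B\cup C$.
If $C=\mathbb{Z}_q$, then $A=\{\infty\}$ and $B$ avoids the neighbors of $\infty$.
This gives $|S|\le1+q-k=n-k$, a contradiction.
So $C\ne\mathbb{Z}_q$.

Passing from a nonempty proper subset $D$ of $\mathbb{Z}_q$ to $D\cup(D+1)$ adds one element for each maximal arc of $D$.
The set $C$ arises from $-B$ by $k-1\ge1$ such steps.
Hence $|C|\ge|B|+k-1$, and equality requires $B$ to be an arc.
It follows that
\[
|S|\le|B|+(q-|B\cup C|)+1\le|B|+q-|C|+1\le n-k+1.
\]
All three inequalities must be equalities.
So $\infty\in A$, $B\subseteq C$, and $B=\{b,\dots,b+\ell-1\}$ is an arc.

Now $C$ is a proper arc with $\ell+k-1$ elements that starts at $-b-\ell+1$.
Since it contains $B$, we have $b=-b-\ell+1+h$ for some $h\in J$, that is, $2b+\ell-1=h$.
If $\ell$ is odd, the middle element $x$ of $B$ satisfies $2x=h$.
If $\ell$ is even, the doubles of the two middle elements are $h-1$ and $h+1$, and one of these lies in $J$ because $k\ge2$.
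In both cases $\infty\in A$ has a neighbor in $B$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}[Proof of part (a)]
Lemma~\ref{lem:range} gives a game with $|\varphi_i-SV_i|\ge\rho_n/2$.
Suppose that $n$ is even, and let $2^a$ be the largest power of two not exceeding $n$.
The number $L_n$ is even, and $L_n/L_r$ is odd exactly for $2^a\le r\le n$.
There is an odd number of such $r$, so $L_n\rho_n$ is odd.
Since $L_n|\varphi_i-SV_i|$ is an integer, it is at least $(L_n\rho_n+1)/2=L_nd_n$.
\end{proof}

\begin{proof}[Proof of part (b)]
We apply Lemma~\ref{lem:round}.
For odd $n$, take any trees and $M_{ij}=L_n$.
Place the players on a circle.
Set $c_{ij}=1/(2L_n)$ if $j$ is among the $(n-1)/2$ players following $i$, and $c_{ij}=-1/(2L_n)$ otherwise.
Then $\sum_jc_{ij}=0$, and the error is at most $(n-1)(1-1/L_n)/2$.

For $n=2$, take $M_{12}=2$ and $c_{12}=1/4$, which gives error at most $1/2=d_2$.
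From now on let $n\ge4$ be even, and set $M_{ij}=L_{n-h}$ for $\{i,j\}\in F_h$.

\emph{Trees.}
Let $2\le|S|\le n-1$.
By Lemma~\ref{lem:connected}, there is a tree on $S$ that uses only the matchings $F_h$ with $h\le n-|S|$.
For these, $|S|$ divides $L_{n-h}$, as required.

For $S=N$, the graph $F_0\cup F_1$ is connected by the same lemma, so the matching $F_0$ extends to a spanning tree of it.
The payments on $F_0$ are multiples of $1/n$, hence of $1/L_n$.
Deleting an edge of $F_1$ from the tree leaves two parts that are unions of pairs from $F_0$, and so have even size.
The payments on $F_1$ are therefore multiples of $2/n$, hence of $1/L_{n-1}$.

\emph{Offsets.}
For $h\ge1$, the graph $F_0\cup F_h$ is a union of even cycles.
Choose signs $\sigma_h:N\to\{-1,1\}$ that differ at the two ends of each of its edges.
Put $c_{ij}=\sigma_h(i)/(2L_{n-h})$ for $\{i,j\}\in F_h$, and let
\[
\beta_i=\sum_{h=1}^{n-2}\frac{\sigma_h(i)}{2L_{n-h}}.
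\]
Since $L_r\ge r(r-1)$, we have $\sum_{r=2}^{n-1}1/L_r<1$, and so $|\beta_i|<\frac12$.
For $\{i,j\}\in F_0$ we have $\beta_j=-\beta_i$.
We can thus choose an odd multiple $c_{ij}=-c_{ji}$ of $1/(2L_n)$ in $(-\frac12,\frac12)$ with $|c_{ij}+\beta_i|=|c_{ji}+\beta_j|\le1/(2L_n)$.

Every player now satisfies $|\sum_jc_{ij}|\le1/(2L_n)$ and $\sum_j(1-1/M_{ij})=\rho_n$.
The error is at most $1/(2L_n)+\rho_n/2=d_n$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:core}}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let the tree on $S$ be the star rooted at $\max S$.
For $i<j$, the payment $t_{ij}\ge0$ is then the sum of $\Delta_v(S)/|S|$ over the coalitions $S\ni i$ with $\max S=j$.
Define
\[
\varphi_i=z_i+\sum_{j>i}\lfloor t_{ij}\rfloor-\sum_{j<i}\lfloor t_{ji}\rfloor.
\]
This is an $\{i\}$-local integer, and by~\eqref{eq:transfers} it is within $(n-1)(1-1/L_n)$ of $SV_i$.

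The same vector arises by dividing each dividend as follows.
For $j=\max S$, each other member $i$ of $S$ gets $(\lfloor t_{ij}\rfloor/t_{ij})\cdot\Delta_v(S)/|S|$, read as $0$ if $t_{ij}=0$, and $j$ gets the rest.
All these shares are nonnegative.
Hence every coalition $T$ receives at least $\sum_{S\subseteq T}\Delta_v(S)=v(T)$, with equality for $T=N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Let $K$ be an integer that is at least every dividend of every game in the given set.
For such a game $v$ and $Y\subseteq N$, let $v^Y$ be the game in which a nonempty coalition $S$ has dividend $\Delta_v(S)$ if $S\supseteq Y$, and $K$ otherwise.
Then $v^\emptyset=v$.
Each $v^Y$ is the sum of $v$ and a positive integer game, so it is a convex integer game.

Write $e=\varphi-SV$, and for $X\subseteq N$ define the vector
\[
e^X(v)=\sum_{X\subseteq Y\subseteq N}(-1)^{|Y\setminus X|}\,e(v^Y).
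\]
M\"obius inversion gives $e(v)=\sum_Xe^X(v)$.
The function $e^X$ is $X$-local, and its coordinates sum to zero by Efficiency.
For $i\notin Y$, the games $v^Y$ and $v^{Y\cup\{i\}}$ have the same dividends on coalitions containing $i$, so $e_i(v^Y)=e_i(v^{Y\cup\{i\}})$.
It follows that $e^X_i=0$ for $i\notin X$, and hence $\sum_{j\in X}e^X_j=0$.

Now put $s_{ij}=\sum_{X\supseteq\{i,j\}}(e^X_i-e^X_j)/|X|$.
These functions are $\{i,j\}$-local and satisfy $s_{ij}=-s_{ji}$.
Finally,
\[
\sum_{j\ne i}s_{ij}=\sum_{X\ni i}\frac1{|X|}\sum_{j\in X}(e^X_i-e^X_j)=\sum_{X\ni i}e^X_i=e_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Every team in $\cG$ contains $W$, so it is halved by every $T\in\cT(\cG)$, and all terms are defined.
Apply Lemma~\ref{lem:pairs} to the games that occur in the sum.
Payments inside $T$ cancel, so Example~\ref{ex:fee} gives
\[
\lambda(\cG_X,T)=\varepsilon|\cG_X|+\sum_{i\in T,\ j\notin T}s_{ij}(v_{\cG_X,T}).
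\]
After substituting this, we show that the terms $(-1)^{|X|}s_{ij}(v_{\cG_X,T})$ cancel in pairs.

\emph{Case 1: $i\notin W$ or $j\notin W$.}
Fix $T$, $i$, $j$ and a player $\ell\in\{i,j\}\setminus W$.
Pair each $X\not\ni\ell$ with $X\cup\{\ell\}$.
The two games differ by a sum of fee games in which $\ell$ is a null-player, so they have the same dividends on the supersets of $\{i,j\}$.
Thus $s_{ij}$ takes the same value on both, while the signs are opposite.

\emph{Case 2: $i,j\in W$.}
Let $T'=(T\setminus\{i\})\cup\{j\}$, which belongs to $\cT(\cG)$.
Pair the term indexed by $(T,X,i,j)$ with the one indexed by $(T',X,j,i)$.
Every team in $\cG_X$ contains both $i$ and $j$, so $v_{\cG_X,T'}$ arises from $v_{\cG_X,T}$ by exchanging these two players.
The exchange fixes every superset of $\{i,j\}$ and hence preserves its dividend.
Therefore $s_{ji}(v_{\cG_X,T'})=-s_{ij}(v_{\cG_X,T})$.

What remains is
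\[
\varepsilon\,|\cT(\cG)|\sum_{U\in\cG}\ \sum_{X\subseteq U\setminus W}(-1)^{|X|}
=\varepsilon\,|\cT(\cG)|\cdot|\{U\in\cG:U=W\}|.
\]
If $\cG=\{U\}$, then $W=U$ and $|\cT(\cG)|=\binom{2m}{m}$, so this equals $1$.
If $|\cG|\ge2$, then $|W|<2m$, so it equals $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
A core vector pays zero to every null-player.
Hence, for a single team $U$, the gain $\lambda(\{U\},T)$ depends only on $T\cap U$.
In Lemma~\ref{lem:identity} for $\cG=\{U\}$, the families $\cG_X$ with $X\ne\emptyset$ are empty.
So the gains of the halves of $U$ are nonnegative integers with sum $1$.
Let $A^*(U)$ be the unique half with gain $1$.

For a coalition $T_0$, let $\cF$ be the family of teams $U$ with $U\setminus T_0=A^*(U)$.
All of them are halved by $T_0$.
If $T_0$ is a uniformly random subset of $N$, then each team belongs to $\cF$ with probability $4^{-m}$.
Fix $T_0$ for which $|\cF|\ge4^{-m}\binom{n}{2m}$.

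We claim that $\lambda(\cG,T)=0$ for every nonempty $\cG\subseteq\cF$ and every $T\in\cT(\cG)$ that differs from $T_0$ in fewer than $2m$ players.
We use induction on $|\cG|$.
If $\cG=\{U\}$, a nonzero gain requires $T\cap U=A^*(U)=U\setminus T_0$.
Then $T$ and $T_0$ differ in all $2m$ players of $U$, which is excluded.

Let $|\cG|\ge2$ and $W=\bigcap_{U\in\cG}U$.
Since $|W|<2m$, every $T\in\cT(\cG)$ differs from $T_0$ in fewer than $2m$ players.
For nonempty $X\subseteq N\setminus W$, the family $\cG_X$ is a proper subfamily of $\cG$.
Either it is empty, or $\cT(\cG)\subseteq\cT(\cG_X)$ and the induction hypothesis applies.
In both cases $\lambda(\cG_X,T)=0$ for all $T\in\cT(\cG)$.
Lemma~\ref{lem:identity} thus reduces to $\sum_{T\in\cT(\cG)}\lambda(\cG,T)=0$.
Gains are nonnegative, so each of them is zero, and the claim follows.

In particular, $\lambda(\cF,T_0)=0$.
So in the game $v=v_{\cF,T_0}$ the coalition $T_0$ receives exactly $v(T_0)$, whereas
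\[
\sum_{i\in T_0}SV_i(v)-v(T_0)=\varepsilon|\cF|
\ge\frac{\binom{n}{2m}}{4^m\binom{2m}{m}}
=\Big(\frac54\Big)^n\cdot\binom{n}{2m}\Big(\frac15\Big)^{2m}\Big(\frac45\Big)^{n-2m}\cdot\frac{4^m}{\binom{2m}{m}}.
\]
Take $m=\lceil n/10\rceil$, so that $2m\le n$ and $|2m-n/5|<2$.
By Stirling's formula, the binomial probability in the middle is $\Theta(1/\sqrt n)$ and the last factor is $\Theta(\sqrt n)$.
Their product is at least an absolute constant $c>0$.
Finally, some member of $T_0$ bears at least a $1/n$ share of the shortfall.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factorial}}

\begin{proof}
Take a uniformly random permutation that begins with $1,\dots,k-1$, and move player $k$ to position $k$.
The result is uniform among the permutations that begin with $1,\dots,k$.
The move does not affect the players $1,\dots,k-1$, or those who came after $k$.
If $j>k$ came before $k$ and had predecessors $P$, then its payoff grows by
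\[
v(P\cup\{k,j\})-v(P\cup\{k\})-v(P\cup\{j\})+v(P)=\sum_{R\subseteq P}\Delta_v(R\cup\{k,j\}).
\]
This is nonnegative by convexity.
Hence $p_{kj}$ is nonnegative and $\{k,j\}$-local.
Both $x^{k-1}$ and $x^k$ sum to $v(N)$, so $x^k$ arises from $x^{k-1}$ when $k$ pays $p_{kj}$ to every $j>k$.
By the choice of $q_{kj}$,
\[
0\le q_{kj}\le p_{kj},\qquad q_{kj}<(n-k)!,\qquad\text{and}\qquad q_{kj}\ge(n-k)!-1\ \text{ if }q_{kj}<p_{kj}.
\]

The differences $p_{kj}-q_{kj}$ are integers, so $\varphi$ differs from the integer vector $x^{n-1}$ by an integer vector.
Payments preserve the total, which gives Efficiency.
The function $SV_i$ and all payments made or received by $i$ are $\{i\}$-local, which gives Marginality.
Each player takes part in $n-1$ payments, each smaller than $(n-1)!$.
So the error is at most $(n-1)\cdot(n-1)!<n!$.

It remains to prove that every coalition $T$ receives at least $v(T)$.
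Call step $k$ \emph{short} if $k\notin T$ and $q_{kj}<p_{kj}$ for some $j\in T$.
In a step that is not short, $T$ receives all its payments in full or makes payments that are at most the full ones.
Its total therefore changes by at least $x^k(T)-x^{k-1}(T)$.
If no step is short, $T$ ends with at least $x^{n-1}(T)\ge v(T)$.

Otherwise, let $k$ be the first short step.
Before it, $T$ holds at least $x^{k-1}(T)\ge v(T)$.
In step $k$ it pays nothing and receives at least $(n-k)!-1$.
In all later steps together it pays at most
\[
\sum_{\ell=k+1}^{n-1}(n-\ell)\cdot(n-\ell)!=\sum_{r=1}^{n-k-1}\big((r+1)!-r!\big)=(n-k)!-1.
\]
Hence it again ends with at least $v(T)$, and $\varphi(v)$ lies in the core.
\end{proof}

\end{document}
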